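# Dimensionality-Varying Diffusion Samples Any Quantized Distribution in Logarithmically Many Parallel Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion samplers call a denoiser many times in sequence. With isotropic noise and approximate denoisers, polynomially many rounds are needed in the worst case, even when the calls within a round run in parallel. We show that varying the dimension of the state removes this barrier for quantized data.

Let the data have any distribution on $\{-M,\dots,M\}^d$, with $M$ polynomial in $d$. Suppose that denoisers of inverse-polynomial $L^2$ accuracy are available for linear maps of the data under Gaussian noise. We construct a sampler that reaches inverse-polynomial total variation error in $O(\log d)$ rounds, using polynomially many calls and polynomially bounded signal-to-noise ratios. It mixes the coordinates already generated with attenuated new ones in a low-dimensional state, and multiplies the generated information at every stage.

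We also prove a matching lower bound. Suppose that signal-to-noise ratios may reach $e^{2b}$, where $\log^2d\le b\le d$. For $M=d^4$, denoiser error $e^{-b}$ and at most $e^b$ calls, the worst-case number of rounds is $\Theta(\log d/\log b)$. The results concern sequential depth, and do not bound the cost of learning or evaluating the denoisers.

## 1. Introduction

A diffusion model [1, 2] generates a sample through a long chain of denoiser calls. Zhang et al. [3] proposed to accelerate it by changing the forward process. Their dimensionality-varying diffusion process (DVDP) attenuates selected components of the signal and then discards them. The state can thus be low-dimensional even at low noise, where subspace diffusion [4] loses accuracy. The reported gains are constant factors, obtained by making individual calls cheaper.

It is natural to ask whether a varying dimension can also shorten the chain itself. For isotropic noise, the best general guarantees use $\widetilde O(\sqrt d)$ rounds [5, 6]. Kou and Wang [7] showed that $\widetilde\Omega(d^{1/3})$ rounds are necessary with approximate denoisers, even with polynomially many calls per round. A similar barrier holds for masking [8]. Polylogarithmic bounds have required structural assumptions, such as Lipschitz scores [9].

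In this work we show that varying the dimension gives an exponential improvement. We assume only that the data lie on an integer grid of polynomial size, as digital images do. Given sufficiently accurate denoisers for a polynomial-size family of linear degradations, $O(\log d)$ rounds of polynomially many calls suffice (Theorem 1). The degradations are drawn independently of the data, the noise is Gaussian, and the signal-to-noise ratio is polynomial.

The idea is to use the entropy already generated to hide the next block of coordinates. We attenuate the new block, mix it with the old one by a random projection, and run the reverse process in the projected space. The starting point can be computed from the old block alone. We prove that the reverse trajectory then stays within a polynomial likelihood ratio of a plain random walk until it identifies both blocks. A random walk can be drawn without the denoiser, so the whole trajectory can be sampled by rejection in one round.

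Two worst-case lower bounds for approximate denoisers complete the picture. Polynomially many rounds remain necessary if every degradation is either square and well conditioned, or too noisy to resolve the grid (Theorem 2). Moreover, no choice of linear degradations improves on our round count by more than a constant factor once $b\ge\log^2d$ (Theorem 3).

## 2. Related Work

**Accelerating diffusion models.** Benton et al. [10] proved that $\widetilde O(d)$ steps suffice for general data. Chen et al. [5] reduced this to $\widetilde O(\sqrt d)$ calls, matching the lower bound of Xun and Price [11]. Parallel samplers exchange additional calls for fewer rounds, by Picard iteration [9, 12] or by drafting and verifying trajectories [6, 8]. We use the second mechanism. Our contribution is a forward process for which a trivial draft works for an entire stage.

**Varying dimensionality of diffusion models.** Subspace diffusion [4], cascaded diffusion [13] and DVDP [3] perform part of the generation at low resolution. Guth et al. [14] proved resolution-independent step counts for a wavelet cascade, for Gaussian data and per-pixel error. Our guarantee holds for every distribution on the grid, in total variation. It uses random projections in place of average pooling, and several forward processes in place of one nested chain.

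**Discussion with hashing.** Isolating a point by a random hash is a classical route to search and sampling [15, 16]. A hash over a finite field has a nearly uniform value, which can simply be guessed. A real projection retains the unknown geometry of the data, so its value must itself be sampled. The attenuation construction resolves this difficulty. Our first-moment estimate over projections is in the spirit of Kaufman [17].

**Lower bounds.** We follow the successive-exposure method of [8, 18] and the likelihood tests of [7, 11], together with soft covering [19, 20]. The exponent $1/3$ in Theorem 2 is that of [7, 8]. What is added is a construction that handles arbitrary query matrices on quantized data.

## 3. Background

Let $X\sim p$ take values in $\{-M,\dots,M\}^d$, with $d\ge2$ and $M\ge1$. A linear forward process has marginals
$$Y=AX+\sigma Z,\qquad A\in\mathbb R^{k\times d},\quad k\le d,\quad Z\sim\mathcal N(0,I_k).\tag{1}$$
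By the singular value decomposition, $A$ rescales orthogonal components and drops the remaining ones. These are the two operations of DVDP.

A *call* $(A,\sigma,y)$ returns a data prediction $\hat x(y)\in\mathbb R^d$ and a noise prediction $\hat z(y)\in\mathbb R^k$, both fixed measurable functions of the call. The denoiser is *$\delta$-accurate* if, for each $(A,\sigma)$,
$$\mathbb E\big|\hat x(Y)-\mathbb E[X\mid Y]\big|^2+\mathbb E\big|\hat z(Y)-\mathbb E[Z\mid Y]\big|^2\le\delta^2.\tag{2}$$
No smoothness or pointwise accuracy is assumed. A call has *precision $b$* if $\|A\|/\sigma\le e^b$. A *round* is a batch of calls chosen before any of their answers is seen. The sampler accesses $p$ only through calls.

Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I_k)$ and $f_\sigma$ for the density of $Y$. For $0<\kappa\le1/2$, take levels $\sigma_i^2=\sigma_0^2(1-\kappa)^i$, $0\le i\le N$. Let $Y_i=AX+\sigma_iZ_i$, where $Y_i$ is obtained from $Y_{i+1}$ by adding independent Gaussian noise. We compare three laws for $(Y_0,\dots,Y_N)$, with the same initial distribution:

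- $P$ is the true law.
- $Q$ is the random walk with increments $\mathcal N(0,\kappa\sigma_i^2I_k)$.
- $\hat P$ is the learned reverse chain, with increments $\mathcal N(-\kappa\sigma_i\hat z_i,\kappa\sigma_i^2I_k)$, where $\hat z_i$ is the noise prediction at $Y_i$.

Up to index $i$, the densities of $P$ and $\hat P$ with respect to $Q$ are
$$\Lambda_i=\frac{f_{\sigma_i}(Y_i)}{f_{\sigma_0}(Y_0)},\qquad
\hat\Lambda_i=\prod_{l<i}\exp\Big(\frac{\langle\hat z_l,Y_l-Y_{l+1}\rangle}{\sigma_l}-\frac\kappa2|\hat z_l|^2\Big).\tag{3}$$
We use a version of the standard discretization bound [10], proved in Appendix A.1.

**Lemma 1.** $\mathrm{KL}(P\|\hat P)\le\kappa k/2+N\kappa^2k+N\kappa\delta^2/2$.

## 4. Parallel Dimensionality-Varying Diffusion

Fix an error $0<\varepsilon\le1/2$ and a precision $b\ge2$, and put
$$\lambda=\log(dMb/\varepsilon).$$
Throughout, $c$ and $C$ denote positive absolute constants, and $b\ge C\lambda$.

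### 4.1. Forward Process

**Notation list.**

- $x_{\le n}$ is the prefix of length $n$, padded with zeros when multiplied by a matrix.
- $S_n(x)=-\log\Pr(X_{\le n}=x_{\le n})$ is its code length, and $S_0=0$.
- The tolerance $\eta$, step $\kappa$, initial noise $\sigma_0$ and attenuation $\alpha$ are $e^{-\Theta(\lambda)}$. The threshold $T$ is $e^{\Theta(\lambda)}$. Appendix B specifies them and the constant $C_2$ below.
- $\rho=\lfloor b/(C_2\lambda)\rfloor\ge2$ is the growth factor, and $J=1+\lceil\log_\rho d\rceil$ is the number of stages.
- Stage $j\in\{0,\dots,J-1\}$ has dimension $k_j=\min(d,\rho^j)$. Its downsampling matrix $G_j\in\mathbb R^{k_j\times d}$ has independent standard Gaussian entries.
- The information budgets are $h_0=0$ and $h_{j+1}=bk_j/4$.

**Estimating code lengths.** For each $n$, let $A$ select the first $n$ coordinates, and use levels from $dM/\eta$ down to the first one below $\eta/d$. Draw one noise path $W=(\sigma_iZ_i)_i$ in advance, and let $q_n$ be its density. Let $\hat P_n$ be the path density of the learned chain started from $\mathcal N(0,(dM/\eta)^2I_n)$. Define
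$$\hat S_n(x)=\log q_n(W)-\log\hat P_n(x_{\le n}+W).\tag{4}$$
This is a one-sample estimate of the variational bound. It can be computed for all $n$ in one round. We call these noise paths and the matrices $G_j$ the *seed*.

**Lemma 2.** There is an absolute constant $C_1$ such that, with probability $1-O(d\eta)$ over $X$ and the seed,
$$|\hat S_n(X)-S_n(X)|\le2\quad\text{and}\quad S_n(X)-S_{n-1}(X)\le C_1\lambda\qquad(1\le n\le d).\tag{5}$$

The proof is in Appendix A.2.

**Turning points.** Set $n_0(x)=0$. For $j\ge1$, let $n_j(x)$ be the first $n\ge1$ with $\hat S_n(x)\ge h_j$, or $d$ if there is none. Whether $n_j(x)=n$ depends only on $x_{\le n}$ and the seed. Write $X^{[j]}=X_{\le n_j(X)}$. Under (5),
$$S_{n_j}\le h_j+2+C_1\lambda,\qquad S_{n_j}\ge h_j-2\ \text{ if }n_j<d.\tag{6}$$
Since $h_J=bd/4>C_1d\lambda+2$, (5) also gives $X^{[J]}=X$.

**Attenuation and downsampling.** For $n\le n'$, stage $j$ uses
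$$A_{j,n,n'}=G_jD_{n,n'},\qquad D_{n,n'}=\mathrm{diag}(I_n,\ \alpha I_{n'-n},\ 0),\tag{7}$$
with levels from $\sigma_0$ down to the first $\sigma_N\le e^{-b/2}$. Because $\alpha\ll\sigma_0$, the new block is invisible at the initial noise level.

### 4.2. Reverse Process

Stage $j$ converts a sample of $X^{[j]}$ into a sample of $X^{[j+1]}$. The first input is the empty prefix, and an input of length $d$ is passed on unchanged.

Given an input $u$ of length $n<d$, draw $y_0=G_ju+\sigma_0Z$ and discard $u$. Run $\lceil eTd/\eta^2\rceil$ independent copies of the following *trial* in parallel.

1. Draw $n'$ uniformly from $\{1,\dots,d\}$, and fail if $n'<n$.
2. Draw a path from the random walk $Q$ started at $y_0$. Call the denoiser of $A_{j,n,n'}$ at all its points.
3. Let $s$ be the first index with $\hat\Lambda_s\ge T$, or $N$ if there is none. Fail unless $T\le\hat\Lambda_s\le eT$. Then continue with probability $\hat\Lambda_s/(eT)$, and fail otherwise.
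4. Round the first $n'$ coordinates of the data prediction at index $s$ to the grid, obtaining $w$.
5. Compute (4) for the prefixes of $w$. Succeed if $n_j(w)=n$ and $n_{j+1}(w)=n'$.

The stage returns $w$ from the first successful trial. It takes two rounds, one in step 2 and one in step 5. The output need not extend $u$, since the old block is sampled again.

The sampler aborts with an arbitrary output if all trials fail, or if some $\|G_j\|>e^{b/4}$. Hence every call has precision $b$.

### 4.3. Error Analysis

Rejection sampling is affordable only while the likelihood ratio is polynomial. We must therefore show that a large ratio already identifies the data. The following proposition says that distant data points cannot produce a large ratio (see Appendix A.3 for the proof).

**Proposition 1.** Let $V\sim\mu$ satisfy $|V|\le R$, where $R\ge1$, and let $G$ be an independent $k\times d$ standard Gaussian matrix. Let $Y_i=GV+\sigma_iZ_i$ be as in Section 3, with $\sigma_0\le\sqrt\eta\,k^{-3/2}$ and $0<\eta<1$. Let $f_\sigma$ be the density of $GV+\sigma Z$ given $G$, and put
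$$F_i=\int_{|v-V|\ge1}\varphi_{\sigma_i}(Y_i-Gv)\,\mu(dv).$$
With probability at least $1-4\eta$,
$$\max_{i\le N}F_i\le Ck\log(2kR)\,(N+1)^2\eta^{-3}\,f_{\sigma_0}(Y_0).\tag{8}$$

The factor in (8) is polynomial in $k$, whereas bounding the two densities separately would lose a factor exponential in $k$.

Take $V=D_{n,n'}X$. Proposition 1 controls every competitor whose old block differs from that of $X$. Competitors with the same old block have prior mass $e^{-S_n(X)}$, which is small enough to offset the attenuation. A large ratio must therefore come from the true prefix. This yields the next statement (see Appendix A.4).

**Proposition 2.** Suppose that, given the seed, the input of stage $j$ has the law of $X^{[j]}$. Then the total variation distance between its output and $X^{[j+1]}$, given the seed, has expectation $O(d^3\eta)$.

Summing over the stages gives the main result (see Appendix A.5).

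**Theorem 1 (Logarithmically many rounds).** There is an absolute constant $C$ with the following property. Let $p$ be any distribution on $\{-M,\dots,M\}^d$, and let $\lambda=\log(dMb/\varepsilon)$. Assume $b\ge C\lambda$ and a $\delta$-accurate denoiser with $\delta\le e^{-C\lambda}$. Then the sampler has total variation error at most $\varepsilon$. It makes at most $e^{C\lambda}$ calls, all of precision $b$, in
$$O\Big(1+\frac{\log d}{\log(b/\lambda)}\Big)$$
rounds.

If $M$ and $1/\varepsilon$ are polynomial in $d$, one may take $b=O(\log d)$. This gives $O(\log d)$ rounds, with polynomial signal-to-noise ratios and polynomially many calls. For bounded real-valued data, the theorem applies to the rounded data, with denoisers for that rounded distribution.

### 4.4. Comparison with Fixed-Dimension and Subspace Diffusion

The sampler reduces the dimension at noise levels below the grid spacing. The next theorem shows that neither dimension reduction nor low noise suffices alone (see Appendix A.6 for the proof).

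**Theorem 2 (Restricted forward processes).** Let $d$ be large, $b\ge C\log d$, and $1\le K\le e^b$ an integer. Put $M=Kd^4$. Consider a randomized sampler that makes at most $e^b$ calls of precision $b$, each satisfying one of these conditions:

1. $A$ is square, with condition number at most $K$.
2. $\sigma\ge d^2\|A\|$.

Suppose its total variation error is at most $1/2$ for every distribution on $\{-M,\dots,M\}^d$ and every $e^{-b}$-accurate denoiser. Then it uses at least $\lfloor c(d/b)^{1/3}\rfloor$ rounds in the worst case.

The first condition covers isotropic diffusion and attenuation by bounded ratios. The second covers subspace schemes that project only while the noise is much coarser than the grid.

Take $K$ polynomial in $d$ and $b$ a large multiple of $\log d$. Theorems 1 and 2 then apply with the same data class, accuracy and call budget. They give $O(\log d)$ rounds for our sampler and $\widetilde\Omega(d^{1/3})$ for every restricted one.

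## 5. Optimality

We now allow every linear degradation of precision $b$, chosen adaptively, with unlimited computation between rounds. The proof is also in Appendix A.6.

**Theorem 3 (All linear forward processes).** Let $d$ be large, $b\ge C\log d$ and $M=d^4$. Consider a randomized sampler that makes at most $e^b$ calls of precision $b$. Suppose its total variation error is at most $1/2$ for every distribution on $\{-M,\dots,M\}^d$ and every $e^{-b}$-accurate denoiser. Then it uses at least $\lfloor c\log d/\log b\rfloor$ rounds in the worst case.

For $\log^2d\le b\le d$ and constant $\varepsilon$, we have $\lambda=O(\log d)$ and $\log(b/\lambda)=\Theta(\log b)$. At least one round is always needed. In the setting of Theorem 3, the optimal number of rounds is therefore
$$\Theta(\log d/\log b).$$
At $b=\Theta(\log d)$, the upper and lower bounds differ by a factor $O(\log\log d)$.

## 6. Conclusion

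Varying the dimension lowers the worst-case sequential depth of diffusion sampling from polynomial to logarithmic. This holds for data on polynomial-size grids, with denoisers of inverse-polynomial accuracy. For $\log^2d\le b\le d$, the dependence on precision is optimal in the model of Theorem 3.

The total number of calls is a large polynomial, and denoisers for random projections may be much harder to learn or evaluate than isotropic ones. We therefore make no claim about practical running time. It remains open which data admit efficient denoisers for such projections.

# Appendix

## A. Proofs and Derivations

### A.1. Proof of Lemma 1

Let $\mathsf h$ denote differential entropy and $\mathcal I_i$ the Fisher information of $Y_i$. Put $\Delta=\kappa\sigma_i^2$ and $W=Y_i-Y_{i+1}$.

Tweedie's formula gives $\mathbb E[W\mid Y_i]=-\Delta\nabla\log f_{\sigma_i}(Y_i)$. The cross-entropy of the learned transition is therefore at most $\mathsf h(W)-\Delta\mathcal I_i/2+\kappa\delta^2/2$. The true transition has entropy $\mathsf h(Y_{i+1})+\mathsf h(W)-\mathsf h(Y_i)$.

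By de Bruijn's identity and monotonicity of Fisher information, $\mathsf h(Y_i)-\mathsf h(Y_{i+1})\le\Delta\mathcal I_{i+1}/2$. With $u_i=\sigma_i^2\mathcal I_i\in[0,k]$, step $i$ thus contributes at most
$$\frac\kappa2\Big(\frac{u_{i+1}}{1-\kappa}-u_i\Big)+\frac{\kappa\delta^2}2\le\frac\kappa2(u_{i+1}-u_i)+\kappa^2k+\frac{\kappa\delta^2}2.$$
Summing over $i$ proves the lemma. ∎

With the parameters of Appendix B, Pinsker's inequality gives $\mathrm{TV}(P,\hat P)\le\eta$. We also use the following bound, valid for any two laws:
$$P\big(d\hat P/dP\notin[1/2,2]\big)\le3\,\mathrm{TV}(P,\hat P).\tag{A1}$$

### A.2. Proof of Lemma 2

Fix $n$. Let $P_n$ be the true path density and $Y=X_{\le n}+W$. Bayes' rule gives
$$\frac{q_n(W)}{P_n(Y)}=e^{S_n(X)}\,\omega,$$
where $\omega$ is the posterior probability of the true prefix given $Y$.

Rounding the last point of $Y$ recovers the prefix with probability $1-O(\eta)$. Hence $\omega\ge1/2$ with probability $1-O(\eta)$. The Gaussian initialization costs at most $\eta$ in total variation, so $\mathrm{TV}(P_n,\hat P_n)\le2\eta$. By (A1), $|\hat S_n-S_n|\le\log4$ with probability $1-O(\eta)$.

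Each coordinate has $2M+1$ values. Thus $S_n-S_{n-1}>\log((2M+1)/\eta)$ has probability at most $\eta$. A union bound over $n$ finishes the proof. ∎

### A.3. Proof of Proposition 1

**Averaging twice.** Let $a>0$ satisfy $a^4=k/(k+1)$. Put $\tilde G=aG+\sqrt{1-a^2}\,G'$, with $G'$ an independent copy of $G$. Define
$$F_i'=\mathbb E[F_i\mid\tilde G,V],\qquad F_i''=\mathbb E[F_i'\mid G,V].$$
Apply the conditional Markov inequality twice, with $t=(N+1)/\eta$. With probability at least $1-2\eta$, we have $F_i\le tF_i'\le t^2F_i''$ for all $i$.

The pair $(G,\tilde G)$ is exchangeable, and $Z_i$ is independent of $(G,\tilde G,V)$. Write $w=V-v$. The first expectation turns $\varphi_{\sigma_i}(Gw+\sigma_iZ_i)$ into the Gaussian density of variance $(1-a^2)|w|^2+2\sigma_i^2$, evaluated at $a\tilde Gw$. The second gives variance $(1-a^4)|w|^2+2\sigma_i^2$, evaluated at $a^2Gw$. Rescaling, and using $a^{-2k}\le\sqrt e$, gives
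$$F_i''\le\sqrt e\int_{|w|\ge1}\varphi_{s(w)}(Gw)\,\mu(dv),\qquad s(w)^2=\frac{|w|^2}k+\frac{2\sigma_i^2}{a^4}\in\Big[\frac1k,\,4R^2+4\Big].$$

**Moving the center to $Y_0$.** Let $s_m^2=(1+1/k)^m/k$ for $1\le m\le m_*$, where $m_*=O(k\log(2kR))$. For each $s=s(w)$, some $m$ satisfies
$$1+1/k\le s_m^2/s^2\le(1+1/k)^2.$$
Then $(s_m/s)^k\le e$ and $s_m^2-s^2\ge k^{-2}$. By Cauchy–Schwarz,
$$\frac{|x+z|^2}{s_m^2}\le\frac{|x|^2}{s^2}+\frac{|z|^2}{s_m^2-s^2}.$$
It follows that $\varphi_s(x)\le e^{3/2}\varphi_{s_m}(x+z)$ whenever $|z|\le1/k$.

We have $|\sigma_0Z_0|\le1/k$ except with probability $\sigma_0^2k^3\le\eta$. On that event, since $Gw+\sigma_0Z_0=Y_0-Gv$,
$$F_i''\le e^2\sum_{m\le m_*}f_{s_m}(Y_0)\qquad\text{for all }i.$$

**Comparing densities.** Given $G$, the point $Y_0$ has density $f_{\sigma_0}$, and each $f_{s_m}$ is a probability density. Therefore
$$\mathbb E\sum_{m\le m_*}\frac{f_{s_m}(Y_0)}{f_{\sigma_0}(Y_0)}=m_*.$$
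The sum is at most $m_*/\eta$ with probability at least $1-\eta$. Combining the three steps gives (8). ∎

### A.4. Proof of Proposition 2

Fix $n<d$ and $n'\ge\max(n,1)$, with $n=0$ if $j=0$. Write $k=k_j$, $G=G_j$ and $D=D_{n,n'}$. We first study the true process $Y_i=GDX+\sigma_iZ_i$. Probabilities include the seed.

**Step 1: competitors.** Split
$$f_{\sigma_i}(Y_i)=\sum_xp(x)\varphi_{\sigma_i}(Y_i-GDx)=f_i^{\rm old}+f_i^{\rm new}+f_i^{\rm true}.$$
Here $f_i^{\rm old}$ sums over $x_{\le n}\ne X_{\le n}$, $f_i^{\rm true}$ sums over $x_{\le n'}=X_{\le n'}$, and $f_i^{\rm new}$ contains the rest.

Terms in $f_i^{\rm old}$ have $|D(x-X)|\ge1$. Proposition 1 and the choice of $T_0$ in Appendix B give, with probability $1-O(\eta)$,
$$\max_if_i^{\rm old}\le T_0f_{\sigma_0}(Y_0).\tag{A2}$$

Terms in $f_i^{\rm new}$ have $|D(x-X)|\ge\alpha$ and total prior mass at most $e^{-S_n(X)}$. Averaging over $G$ and $Z_i$ gives
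$$\mathbb E[f_i^{\rm new}\mid X]\le e^{-S_n(X)}\alpha^{-k}.$$
Put $R_1=2dM/\sqrt\eta$. With probability at least $1-\eta$, we have $|Y_0|\le R_1$. The part of this ball where $f_{\sigma_0}<\eta(2R_1)^{-k}$ has probability at most $\eta$. By Markov's inequality, with probability $1-O(\eta)$,
$$\max_i\frac{f_i^{\rm new}}{f_{\sigma_0}(Y_0)}\le\frac{N+1}{\eta^2}\Big(\frac{2R_1}\alpha\Big)^ke^{-S_n(X)}.$$

If $j=0$, then $k=1$ and the right side is at most $T_0$. If $j\ge1$ and $n_j(X)=n$, then (6) gives
$$S_n(X)\ge h_j-2\ge C_2\lambda k/4-2\ge k\log(2R_1/\alpha).$$
Thus, outside an event of probability $O(d\eta)$,
$$n_j(X)=n\quad\Longrightarrow\quad\max_if_i^{\rm new}\le T_0f_{\sigma_0}(Y_0).\tag{A3}$$

**Step 2: the threshold is reached.** With probability at least $1-\eta$, we have $|Z_N|^2\le Ck\lambda$. Keeping only $f_N^{\rm true}$, and using $f_{\sigma_0}\le(2\pi\sigma_0^2)^{-k/2}$, gives
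$$\log\Lambda_N\ge-S_{n'}(X)+k\log\frac{\sigma_0}{\sigma_N}-\frac{|Z_N|^2}2\ge-S_{n'}(X)+\frac{kb}2-Ck\lambda.$$
Recall that $h_{j+1}=kb/4$ and that $b/\lambda$ is large. By (6), outside an event of probability $O(d\eta)$,
$$n_{j+1}(X)=n'\quad\Longrightarrow\quad\Lambda_N\ge2T.\tag{A4}$$

**Step 3: learned quantities.** By (2) and a union bound, all prediction errors along the path are at most $1/4$, with probability $1-O(\eta)$.

Let $\xi_i=(Y_i-Y_{i+1})/(\sqrt\kappa\,\sigma_i)$, which is standard Gaussian. Gaussian tail bounds and conditional Jensen show that, with probability $1-O(\eta)$,
$$|\xi_i|^2+\big|\mathbb E[Z_i\mid G,Y_i]\big|^2\le C\big(d+\log(N/\eta)\big)\qquad(i<N).$$
Each factor of $\hat\Lambda$ in (3) is then at most $\exp(\sqrt\kappa\,|\hat z_i||\xi_i|)\le e$.

Next apply (A1) to the laws of the paths stopped at $s$, whose density ratio is $\hat\Lambda_s/\Lambda_s$. Altogether, with probability $1-O(\eta)$,
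$$\hat\Lambda_s\le eT,\qquad\tfrac12\le\hat\Lambda_s/\Lambda_s\le2.\tag{A5}$$

**Step 4: decoding.** Assume all the preceding events. Call the path *successful* if $T\le\hat\Lambda_s\le eT$ and its decoded prefix $w$ passes step 5 of the trial. We claim that
$$\text{the path is successful}\iff(n_j(X),n_{j+1}(X))=(n,n'),\tag{A6}$$
and that $w=X_{\le n'}$ in this case.

Suppose $\hat\Lambda_s\ge T$. Then $\Lambda_s\ge T/2=32MT_0$. By (A2), the posterior mass of incorrect $n$-prefixes is at most $1/(32M)$. The first $n$ coordinates of the posterior mean are therefore within $1/16$ of those of $X$, so $w_{\le n}=X_{\le n}$. In particular, $n_j(w)=n$ exactly when $n_j(X)=n$.

When $n_j(X)=n$, (A3) also applies. Incorrect $n'$-prefixes then have posterior mass at most $1/(16M)$, so $w=X_{\le n'}$. The test of $n_{j+1}$ is thus correct as well.

Suppose instead that $\hat\Lambda_s<T$. Then $s=N$, and (A5) gives $\Lambda_N<2T$. By (A4), both sides of (A6) are false. This proves the claim.

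**Step 5: the output law.** Condition on the seed, and define three densities or probabilities:

- $\psi_n(y)$ is the density of $GX_{\le n}+\sigma_0Z$, for $X\sim p$.
- $a(n,y,w)$ is the probability that one trial from $(n,y)$ succeeds with output $w$.
- $\pi(n,y,w)$ is the joint density of $\big(n_j(X),\,GX^{[j]}+\sigma_0Z,\,X^{[j+1]}\big)$, restricted to $n<d$.

Put $\nu(n,y,w)=eTd\,\psi_n(y)\,a(n,y,w)$.

Acceptance with probability $\hat\Lambda_s/(eT)$ converts $Q$ into $\hat P/(eT)$. So for $w$ of length $n'$, $\nu$ is the density of starting at $y\sim\psi_n$ and following a successful $\hat P$-path that decodes to $w$.

Given $X$, including or removing the attenuated block changes the law of the starting point by at most $\alpha dM/\sigma_0\le\eta$ in expected total variation. We include that block, replace $\hat P$ by $P$, apply (A6), and remove the block again. This turns $\nu$ into $\pi$ at expected $L^1$ cost $O(d\eta)$ for each pair $(n,n')$. Therefore
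$$\mathbb E\|\nu-\pi\|_1=O(d^3\eta).\tag{A7}$$

Write $\nu(n,y)$ and $\pi(n,y)$ for the sums over $w$. On inputs of length below $d$, the stage draws $(n,y)$ with density $\pi(n,y)$. Its first successful trial has law $\nu(\cdot\mid n,y)$. The triangle inequality gives
$$\sum_n\int\pi(n,y)\,\|\nu(\cdot\mid n,y)-\pi(\cdot\mid n,y)\|_1\,dy\le2\|\nu-\pi\|_1.$$

The set where $\nu(n,y)<\eta\psi_n(y)$ has $\pi$-mass at most $d\eta+\|\nu-\pi\|_1$. Outside it, each trial succeeds with probability at least $\eta/(eTd)$. All trials then fail with probability at most $e^{-1/\eta}\le\eta$. Inputs of length $d$ incur no error. Together with (A7), this proves the proposition. ∎

### A.5. Proof of Theorem 1

Given the seed, each stage is a Markov kernel, so the total variation errors add. There are $J\le2d$ stages. By Proposition 2, the output is within $O(d^4\eta)$ of $X^{[J]}$, on average over the seed.

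By Lemma 2, $X^{[J]}=X$ with probability $1-O(d\eta)$. Also $\Pr(\|G_j\|>e^{b/4})\le d^2e^{-b/2}\le\eta$ for each $j$. The total error is $O(d^4\eta)\le\varepsilon$.

There are $2J$ rounds, and $\log\rho\ge\frac12\log(b/\lambda)$ when $b/\lambda$ is large. The numbers of stages, trials and calls per trial are all $e^{O(\lambda)}$. ∎

### A.6. Proofs of Theorems 2 and 3

**Parameters.** Put $\theta=e^{-100b}$, and let $C_3$ be a large constant.

| | Depth $L$ | Rates $H_j$ | Grid factor $q$ |
|---|---|---|---|
| Theorem 2 | $\lfloor c(d/b)^{1/3}\rfloor$ | $C_3bL(L+j)$ | $Kd^3$ |
| Theorem 3 | $\lfloor c\log d/\log b\rfloor$ | $(C_3bL)^j$ | $d^3$ |

We prove a lower bound of $L/2$ rounds. We may assume $L\ge3$, by reducing the constant in the statements. For small $c$, both choices satisfy
$$H_{L+1}\le\frac d{20L},\qquad H_{j+1}-H_j\ge C_3bL,\qquad\frac{(H_{j+1}-H_j)^2}{H_{j+1}}\ge\frac{C_3b}3\quad(j\le L).\tag{A8}$$
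Set $t_j=(H_j+H_{j+1})/2$ and $v_j=(1-1/L)^j\in[1/4,1]$.

**The target.** Build a random tree of depth $L$ in $\mathbb R^d$, rooted at $0$. A node $u$ at depth $j-1$ has $N_j=\lceil e^{H_j}\rceil$ children $u+\xi$, with independent $\xi\sim\mathcal N(0,(v_{j-1}-v_j)I)$. There are at most $e^{d/10}$ nodes.

Let $\Pi$ clip coordinates to $[-d,d]$ and round them to multiples of $1/q$. Let $(U_j)$ be a uniform path and $W$ an independent standard Gaussian vector. Define
$$X_j=\Pi(U_j+\sqrt{v_j}\,W).$$
The target is the law of $qX_L$, given the tree. After rescaling, a call concerns $BX_L+Z$, where $B=qA/\sigma$ and $\|B\|\le e^{3b}$.

**Gaussian estimates.** Let $\gamma_j$ be the density of $\mathcal N(0,I+v_jBB^\top)$, and let $\beta_i$ be the eigenvalues of $B^\top B$. For a parent $u$ and child $u'$, put
$$\ell_j(y)=\log\frac{\gamma_j(y-Bu')}{\gamma_{j-1}(y-Bu)},\qquad r_{ij}^2=\frac{v_{j-1}\beta_i}{L(1+v_{j-1}\beta_i)},\qquad I_j(B)=-\frac12\sum_i\log(1-r_{ij}^2).$$
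The quantity $I_j$ is nonincreasing in $j$, and
$$I_j(B)\ge\frac{r(B)}{8L},\qquad r(B)=\sum_i\frac{\beta_i}{1+\beta_i}.\tag{A9}$$
Each summand of $I_j$ increases with $\beta_i$ and lies in $[0,1]$. By interlacing, adding one row to $B$ increases $I_j$ by at most $1$.

In the *Gaussian experiment*, fix $u\in[-d/2,d/2]^d$ and draw a fresh child $u'$. Set
$$x^\circ=u'+\sqrt{v_j}\,W,\qquad y^\circ=Bx^\circ+Z,\qquad y=B\Pi x^\circ+Z.$$
Diagonalizing shows that $\ell_j(y^\circ)-I_j$ has the law of $\sum_ir_{ij}g_ig_i'$, for independent standard normals $g_i,g_i'$. Since $\sum_ir_{ij}^2\le2I_j$, Bernstein's inequality bounds its two-sided tail at $x$ by $2e^{-cx^2/(I_j+x)}$. By (A8),
$$\begin{aligned}I_j\ge H_{j+1}&\ \Longrightarrow\ \Pr\big(\ell_j(y^\circ)<t_j+1\big)\le\theta,\\
I_j\le H_{j-1}+1&\ \Longrightarrow\ \Pr\big(\ell_j(y^\circ)>t_{j-1}-1\big)\le\theta.\end{aligned}\tag{A10}$$

Let $\mathcal E$ be the event that $u',x^\circ\in[-d,d]^d$ and $|Z|\le d$. It has probability at least $1-\theta$. For $v\ge1/4$ we have $\|(I+vBB^\top)^{-1/2}B\|\le2$. Hence, on $\mathcal E$,
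$$|\Pi x^\circ-x^\circ|\le\sqrt d/q,\qquad|\ell_j(y)-\ell_j(y^\circ)|\le Cd^2/q\le1.\tag{A11}$$

**Good trees.** Let $\mathsf K_j(u')$ be the law of $B\Pi(u'+\sqrt{v_j}W)+Z$. Its mean over a fresh child of $u$ is $\mathsf K_{j-1}(u)$. With probability at least $0.9$, the tree has the following three properties.

**(T1)** All nodes lie in $[-d/2,d/2]^d$. This follows from a Gaussian union bound.

**(T2)** Take any node at depth $j-1$ and any set defined by a polynomial inequality of degree at most two. Let $\zeta$ be the probability that a fresh child lies in the set. Then the fraction of actual children in it differs from $\zeta$ by at most $\sqrt{d^4\zeta/N_j}+d^4/N_j$.

For this we use the relative Vapnik–Chervonenkis inequalities [21, Theorem 5.1]. For $m$ independent samples and a class with growth function $\mathcal S$, they give uniform deviations at most $\sqrt{V\zeta/m}+V/m$ with probability at least $1-2\omega$, where $V=4\log(4\mathcal S(2m)/\omega)$. Our class has VC dimension at most $d^2$. Take $\omega=e^{-d}$ and a union bound over the nodes.

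**(T3)** Take any node $u$ at depth $j-1$ and any $B$ with at most $d+1$ rows and $\|B\|\le2e^{3b}$. Then
$$\mathrm{TV}\Big(\frac1{N_j}\sum_{u'\text{ child of }u}\mathsf K_j(u'),\ \mathsf K_{j-1}(u)\Big)\tag{A12}$$
exceeds its conditional expectation given $u$ by at most $O(\theta)$.

For fixed $u$ and $B$, McDiarmid's inequality bounds the probability of an excess $\theta$ by $e^{-2N_j\theta^2}$. The expression (A12) is $d^{3/2}$-Lipschitz in $B$. It therefore suffices to use a net of $e^{O(d^2b)}$ matrices, and the union bound holds because $N_j\ge e^{C_3b}$.

**A test passed by true inputs.** Say that $(B,y)$ *reaches depth $m$* if some path from the root has $\ell_j(y)\ge t_j$ for all $1\le j\le m$. This always holds for $m\le0$. On a good tree,
$$I_m(B)\ge H_{m+1}\ \Longrightarrow\ \Pr\big((B,BX_L+Z)\text{ reaches depth }m\big)\ge1-O(L^2\theta).\tag{A13}$$

To prove this, use the true path and first omit $\Pi$. Fix $j\le m$, so that $I_j\ge H_{j+1}$. The event $\ell_j<t_j+1$ is a quadratic inequality in each path increment when the others are fixed. Replace the increments at depths $L,L-1,\dots,j$ by fresh Gaussians, in that order. By (T2), each replacement costs at most $\theta$. The result is the Gaussian experiment, so (A10) applies. Finally, (A11) restores $\Pi$.

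**Deep layers are invisible.** Let $j_*(B)$ be the largest $j\le L$ with $I_j(B)\ge H_j$, or $0$ if there is none. Take a permitted $B$, and let $B'$ be $B$ with one standard basis row appended. For $j\ge j_*(B)+2$, we have $I_j(B')\le H_{j-1}+1$. We claim that (A12) for $B'$ has expectation $O(\theta)$.

It suffices to find a probability density $Q_u$ and sub-densities $\mathsf K'(u')\le\mathsf K_j(u')$, with expected missing mass $O(\theta)$, such that
$$\mathsf K'(u')\le2e^{t_{j-1}}Q_u.$$
Indeed, the average of $N_j$ such sub-densities has pointwise variance at most $2e^{t_{j-1}}Q_u\,\mathbb E\mathsf K'/N_j$. By Cauchy–Schwarz, its expected $L^1$ deviation is at most $\sqrt{2e^{t_{j-1}}/N_j}\le\theta$.

*For Theorem 2,* suppose first that $\|B\|>q/d^2$. Then $B$ is square and all its singular values are at least $1$. By (A8) and (A9), $j_*(B)=L$, so there is nothing to prove.

Otherwise, use the Gaussian experiment for $B'$. On $\mathcal E$ we have $|y-y^\circ|\le2d^{-3/2}$ and $|Z|\le d$, so
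$$\varphi_1(y-B'\Pi x^\circ)\le2\varphi_1(y-B'x^\circ).$$
Restrict the law of $y$ to $\mathcal E\cap\{\ell_j(y)\le t_{j-1}\}$, and take $Q_u=\gamma_{j-1}(\cdot-B'u)$. The required domination follows, and (A10) and (A11) bound the missing mass.

*For Theorem 3,* put $\Sigma=I+B'B'^\top$ and $Q_u=\mathcal N(B'u,\Sigma)$. With $w=\Pi x^\circ-u$,
$$\log\frac{\varphi_1(Z)}{Q_u(y)}\le\frac12\log\det\Sigma+\frac12|\Sigma^{-1/2}B'w|^2+\langle\Sigma^{-1}B'w,Z\rangle.$$
The precision bound gives $\log\det\Sigma\le Cb\,r(B')$. By Gaussian concentration and (A11), $|\Sigma^{-1/2}B'w|\le\sqrt{r(B')}+C\sqrt b$ with probability $1-O(\theta)$. Given $w$, the last term is a centered Gaussian with standard deviation at most $|\Sigma^{-1/2}B'w|$.

By (A9), with probability $1-O(\theta)$, the whole expression is therefore at most
$$Cb\,(r(B')+1)\le CbLH_{j-1}\le H_j/2\le t_{j-1}.$$
Restricting to this event proves the claim.

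**The denoiser.** Put $m=\min(j_*(B)+1,L)$. If $(B,y)$ reaches depth $j_*(B)-1$, return the rescaled data prediction $\mathbb E[X_m\mid BX_m+Z=y]$. Otherwise return $0$. In both cases, the noise prediction is $y$ minus $B$ times this vector. Calls that the sampler may not make are answered exactly.

On a good tree, the claim and (T3) give
$$\mathrm{TV}(B'X_L+Z,\ B'X_m+Z)=O(L\theta).$$
The appended observation is one data coordinate plus independent noise, so its second moment is $O(d^2)$. Let $f,f'$ be the densities of the original observation in the two models, and $\mu,\mu'$ the posterior means of that coordinate. Cauchy–Schwarz gives
$$\int|f\mu-f'\mu'|\le Cd\sqrt{L\theta}.$$
Since $|\mu|,|\mu'|\le d$, it follows that $\int f|\mu-\mu'|^2\le Cd^2\sqrt{L\theta}$.

If $j_*\ge2$, then $I_{j_*-1}\ge H_{j_*}$, so (A13) applies to the test. Summing over coordinates, the mean-square error of the rescaled prediction is at most
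$$Cd^3\big(\sqrt{L\theta}+L^2\theta\big)\le e^{-10b}.$$
As $q\le e^{2b}$ and $\|B\|\le e^{3b}$, the denoiser is $e^{-b}$-accurate.

**Each round exposes at most two layers.** Fix the first $r<L$ layers, satisfying (T2), and fix any $(B,y)$. A fresh child has $\mathbb Ee^{\ell_j(y)}=1$, so it passes the test with probability at most $e^{-t_j}\le1/N_j$. By (T2), each node at depth below $r$ has at most $3d^4$ passing children. Over the next layer, therefore,
$$\Pr\big((B,y)\text{ reaches depth }r+1\big)\le(3d^4)^rN_{r+1}e^{-t_{r+1}}\le\theta.\tag{A14}$$

Suppose the sampler uses $R<L/2$ rounds. Simulate it with the same random choices, as follows. In round $i$, put $r=2(i-1)$. Answer calls with $j_*(B)\le r+1$ as the denoiser does, and answer the others as if their test failed.

By induction, the simulated calls of round $i$ depend only on the first $r$ layers, and their answers only on the first $r+2$. A simulated answer differs from the real one only if the call reaches depth $r+1$. By (A14), the probability that the tree is good and the two runs differ is at most $e^b\theta$.

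Finally, test an output $x$ by asking whether $(I,x/q+Z)$ reaches depth $L$, with fresh noise $Z$. The simulated output depends on fewer than $L$ layers, so (A14) applies once more. Hence there is a good tree on which the real output passes with probability at most $0.1$.

By (A9), $I_L(I)\ge d/(16L)\ge H_{L+1}$. By (A13), the target passes with probability at least $0.9$. The total variation error on this tree exceeds $1/2$, which proves both theorems. ∎

## B. Implementation Details

The parameters are chosen in the order below. Each of $\eta,\kappa,\sigma_0,\alpha$ and the bound on $\delta$ equals $e^{-C\lambda}$, with its own sufficiently large absolute constant.

1. **Tolerance.** Choose $\eta$ with $d^4\eta\le c\varepsilon$. This fixes $C_1$ in Lemma 2.
2. **Step.** Choose $\kappa$ with $\kappa db\le c\eta^2$ and $\sqrt\kappa\,\big(d+\log(b/(\kappa\eta))\big)\le c$. Put $\bar N=2b/\kappa$.
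3. **Initial noise and attenuation.** Choose $\sigma_0\le\sqrt\eta\,d^{-3/2}$ and $\alpha\le\eta\sigma_0/(dM)$.
4. **Threshold.** Choose $T_0=e^{C\lambda}$ larger than $4(\bar N+1)dM/(\alpha\eta^{5/2})$. It must also exceed the factor in (8) with $k=d$, $R=M\sqrt d$ and $N=\bar N$. Set $T=64MT_0$.
5. **Denoiser accuracy.** Require $(\bar N+1)\delta^2\le c\eta^2$.
6. **Growth factor.** Choose $C_2$ with $C_2\lambda/4-2\ge\log\big(4dM/(\alpha\sqrt\eta)\big)$.
7. **Precision.** Require $b\ge C\lambda$, with $C$ large compared with all the preceding constants. In particular, every noise schedule used has $N\le\bar N$.
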